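# Minimax Regret for Undiscounted Continuous Reinforcement Learning with Hidden State Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We study undiscounted reinforcement learning when the learner sees $d$ continuous coordinates of the state and the rest is hidden. The hidden part takes values in an arbitrary unknown probability space and changes the transition density by a bounded factor. We assume no observability or identifiability, and the visible dynamics need not be ergodic. Let the transition density have smoothness $\alpha$ in the current observation and $\beta$ in the next one. We show that the minimax regret against the best history-dependent policy is
$$T^{\frac{1+D}{2+D}+o(1)},\qquad D=\frac d\alpha+\frac d\beta .$$
Thus the regret per step is the rate of estimating a single conditional density of the visible coordinates. One hidden coordinate already forces this rate, and further ones, even infinitely many, do not change the exponent.

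## 1. Introduction

Regret bounds for reinforcement learning (RL) under smoothness assumptions generally presume that the learner sees the whole state. In the undiscounted setting, Ortner and Ryabko (2012) combined state aggregation with the optimistic algorithm of Jaksch et al. (2010). Later work added exploration bonuses (Qian et al., 2018), adaptive discretization (Kar and Singh, 2024), and kernel regression (Vakili and Olkhovskaya, 2024). For the episodic setting see Maran et al. (2024) and Hu and Simchi-Levi (2026). These analyses no longer apply once a state variable goes unmeasured, because the observations are then not Markov.

For partially observable Markov decision processes (POMDPs), undiscounted regret bounds typically require finitely many states and observations, a mixing condition, and an observation matrix of full rank. Under such conditions Azizzadenesheli et al. (2016) compete with memoryless policies. Against the optimal policy, Xiong et al. (2022) obtain $\tilde O(T^{2/3})$, and Russo et al. (2025) obtain $\tilde O(\sqrt T)$ when the observation matrix is known. Episodic results use similar observability conditions (Liu et al., 2022; Cai et al., 2022).

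One can avoid rank conditions by treating the last $n$ observations as the state, as Jordan and Kamgarpour (2026) do for finite POMDPs. With continuous observations, however, this gives a state space of dimension $nd$. Since $n$ has to grow with $T$, the resulting bounds are only $T^{1-o(1)}$.

Our starting point is the paper of Lakshmanan, Ortner, and Ryabko (2015). They proposed to exploit smoothness of the transition density in the *next* state by means of density estimation. For fully observed problems with $d=1$ they proved regret $\tilde O(T^{\frac{\beta+\alpha\beta+2\alpha}{\beta+2\alpha\beta+2\alpha}})$, and they asked for lower bounds. We show that density estimation determines the optimal exponent in a much larger class of problems, namely those with hidden variables. For $d=1$ the minimax regret in this class is $T^{\frac{\beta+\alpha\beta+\alpha}{\beta+2\alpha\beta+\alpha}+o(1)}$, and we determine the exponent for all $d,\alpha,\beta$. To our knowledge, these are the first matching regret exponents for a nonparametric class of partially observable problems.

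The main step is an approximation theorem for products of integral operators (Theorem 1). For products of finitely many matrices of fixed size, a related statement follows by counting monomials (Navascués and Vértesi, 2018). We combine this count with a sparse-grid truncation (Smolyak, 1963) and a selection of scales, which handles infinite-dimensional operators indexed by a continuum.

## 2. Setting

The state is a pair $(y,z)$. The *observation* $y=(x,r)$ lies in $\mathcal Y=[0,1]^d\times\{0,1\}$, which carries the uniform probability measure $\lambda$. The *hidden variable* $z$ lies in a probability space $(Z,\mu)$. The action set $\mathcal A$ has finite size $A\ge2$.

At step $t$ the learner sees $y_t$ and chooses $a_t$. The next state is drawn from a measurable density $p(\cdot,\cdot\,|\,y_t,z_t,a_t)$ with respect to $\lambda\otimes\mu$. We write $y_{t+1}=(x_{t+1},r_t)$, and $r_t$ is the reward. So the mean reward is an unknown function of the whole state and the action. The learner knows neither $(Z,\mu)$, nor $p$, nor the law of $z_1$.

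We call $e=(y,a,y')\in\mathcal E:=\mathcal Y\times\mathcal A\times\mathcal Y$ a *letter*, and write $e_t=(y_t,a_t,y_{t+1})$ for the letter observed at step $t$. Fix $L\ge2$.

**Assumption 1.** *The transition density has the form*
$$p(y',z'|y,z,a)=g(e)\,K_e(z',z),\qquad 0\le g\le L,\quad 1/L\le K\le L .$$

A function on $[0,1]$ is *$\gamma$-smooth* if, for $l=\lceil\gamma\rceil-1$, its derivatives of orders $1,\dots,l$ are bounded by $L$ and its $l$-th derivative is Hölder with exponent $\gamma-l$ and constant $L$.

**Assumption 2.** *For all $z,z'$, the functions $g$ and $e\mapsto K_e(z',z)$ are $\alpha$-smooth in each coordinate of $x$ and $\beta$-smooth in each coordinate of $x'$.*

Here $0<\beta<\infty$ and $0<\alpha\le\infty$, where $\alpha=\infty$ means that nothing depends on $x$. We put $D:=d/\alpha+d/\beta$.

No regularity in $z$ or $z'$ is required. The factor $g$ may vanish, so parts of $\mathcal Y$ may be reachable only by deliberate exploration. If $Z$ is a point and $K\equiv1$, we have a fully observed MDP.

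Let $V_m(y,b)$ be the largest expected reward in $m$ steps from observation $y$ and hidden law $b$. The maximum is over policies that know the model and use the whole observed history.

**Assumption 3.** *There is a number $\rho$ such that $|V_m(y,b)-m\rho|\le H$ for all $m,y,b$.*

This is the usual bound on the bias span. It holds whenever the average reward optimality equation has a solution of span at most $H$. We take $H\ge1$.

Let $\mathcal M$ be the class of all models satisfying Assumptions 1–3, over all hidden spaces, and let $\rho(M)$ be the optimal average reward of $M$. For the true model $M^*$ we write $\rho^*=\rho(M^*)$. The regret is
$$\Delta_T=T\rho^*-\sum_{t=1}^T r_t .$$
Constants $c,C>0$ may change between lines. They may depend on $d,\alpha,\beta,A,L$ and on the parameters $\sigma,S$ introduced below, but not on $T$, $H$, or the model.

## 3. Algorithm

Algorithm 1 works in episodes and follows the optimal policy of an optimistic plausible model. It does not try to recover the hidden variables, which is impossible in general. A model is judged only by how well it predicts the density of the next observation. The parameters are
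$$\varepsilon=T^{-\frac1{2+D}},\qquad n=\lceil L^2\log T\rceil+1,\qquad m=\lceil\sqrt T\rceil. \tag{1}$$
Note that $T\varepsilon^2=\varepsilon^{-D}$.

**Algorithm 1** Optimism with predictive densities

1. **Input:** $T,d,\alpha,\beta,A,L,H$.
2. Form the finite set $\mathcal N\subset\mathcal M$ and the radius $B$ of Section 3.1.
3. **For** episodes $k=1,\dots,\lceil T/m\rceil$, starting at $t_k=(k-1)m+1$:
   - Let $\mathcal M_k$ be the set of $M\in\mathcal N$ whose loss $\sum_{n<t<t_k}\ell_t(M)$ is within $B$ of the smallest loss in $\mathcal N$.
   - Choose $M_k\in\mathcal M_k$ maximizing $\rho(M_k)$.
   - For $m_k=\min\{m,T-t_k+1\}$ steps, follow the optimal $m_k$-step policy of $M_k$ from $(y_{t_k},\mu)$, given by dynamic programming.

### 3.1. Density Estimation

We also write $K_e$ for the operator $v\mapsto\int K_e(\cdot,z)v(z)\,\mu(dz)$ on $L^2(\mu)$. It acts on finite measures in the same way. For a word $w=(e_1,\dots,e_n)$ let $K_w=K_{e_n}\cdots K_{e_1}$, and let $w^-$ be $w$ without its last letter. Define
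$$F_M(w)=\langle 1,K_w1\rangle,\qquad G_M(w)=\frac{F_M(w)}{F_M(w^-)},\qquad h_M(w)=g(e_n)\,G_M(w).$$
Then $L^{-n}\le F_M\le L^n$, $\;1/L\le G_M\le L$, and $0\le h_M\le L^2$.

By Bayes' rule, observing a letter $e$ changes the hidden law $b$ into $K_eb/\langle1,K_eb\rangle$. We use this update also when $g(e)=0$. Hence, for $t>n$,
$$h_{M,t}(y'):=h_M(w_t[y']),\qquad w_t[y']:=\big(e_{t-n+1},\dots,e_{t-1},(y_t,a_t,y')\big),$$
is the density that $M$ predicts for $y_{t+1}$ when started from $\mu$ at step $t-n+1$. We score it by the least squares loss
$$\ell_t(M)=\int h_{M,t}^2\,d\lambda-2h_{M,t}(y_{t+1}).$$

Partition $\mathcal M$ into as few parts as possible such that, within a part, the functions $h_M$ on $\mathcal E^n$ differ by at most $\varepsilon$ everywhere. From each part pick a model whose average reward is within $\varepsilon$ of the supremum over that part. These models form $\mathcal N$. Finally, set
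$$\Lambda=\log(2n|\mathcal N|T),\qquad B=6T\varepsilon^2+16L^2\Lambda .$$

## 4. Results

Along a trajectory, $F_M$ depends on $(n+1)d$ real variables and $n$ actions. Our first theorem shows that, up to a factor subexponential in $n$, the class of these functions is no larger than the class of smooth functions of one letter. Here $n$ and $\varepsilon$ are free parameters.

**Theorem 1.** *For every $\sigma\in(0,1)$ and $S\in\mathbb N$ there is a constant $C$ with the following property. For all $n\ge1$ and $\varepsilon\in[e^{-n},1]$ there is a linear space $\mathcal L_n$ of bounded measurable functions on $\mathcal E^n$ such that:*

*(i) for every $M$ satisfying Assumptions 1 and 2, some $\varphi\in\mathcal L_n$ satisfies $|\varphi-F_M|\le\varepsilon F_M$ everywhere;*

*(ii) $\dim\mathcal L_n\le Ce^{\sigma n}\varepsilon^{-D}$;*

*(iii) for all sets $E_1,\dots,E_n\subset\mathcal E$ of at most $S$ letters each, the restriction of $\mathcal L_n$ to $E_1\times\dots\times E_n$ has dimension at most $Ce^{\sigma n}$.*

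Part (ii) controls the cost of estimation, and part (iii) the cost of exploration. Together they give the regret bound.

**Theorem 2.** *For every $\sigma>0$ there is a constant $C$ such that, for all $M^*\in\mathcal M$, all initial states and all $T$, Algorithm 1 satisfies*
$$\mathbb E[\Delta_T]\le C\,H\,T^{\frac{1+D}{2+D}+\sigma}.$$

**Theorem 3.** *There is $c>0$ such that, for all sufficiently large $T$ and every algorithm, some $M^*\in\mathcal M$ has*
$$\mathbb E[\Delta_T]\ge c\,T^{\frac{1+D}{2+D}}.$$
*This model can be chosen with $g\equiv1$, $Z=[0,1]$, and $K$ infinitely differentiable in $z$ and $z'$.*

Since Algorithm 1 does not depend on $\sigma$, it attains the minimax regret up to a factor $T^{o(1)}$.

**Remark 1.** For $d=1$, the exponent of Lakshmanan et al. (2015) is $\frac{1+D'}{2+D'}$ with $D'=\frac1\alpha+\frac2\beta>D$. So Theorem 2 has a smaller exponent although it allows hidden variables. Our Hölder condition in the current state is pointwise, whereas theirs is in $L^1$. Theorem 3 uses a hidden variable and makes no claim about the fully observed subclass.

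**Remark 2.** Under Assumption 1 the hidden variable forgets its past quickly, but quick forgetting alone would not suffice. Let $z$ store up to $l$ recent actions and be erased with probability $1/2$ at each step. Let the mean reward be $3/4$ if $z$ equals a secret word of length $l$, and $1/2$ otherwise. Repeating the word gains at least $2^{-l}/(4l)$ per step. For $l=\lceil2\log_AT\rceil$, a learner plays a uniformly chosen secret word with probability at most $1/T$. The regret exponent therefore tends to $1$ as $A$ grows. It is the boundedness of $K$ that excludes this example.

### 4.1. POMDPs with Continuous Observations

Consider a POMDP with hidden state $z$ and a $d$-dimensional sensor reading $x$ that has no influence on the dynamics. Suppose that the joint density of next state, reading and reward lies in $[1/L,L]$. This is the case $g\equiv1$, $\alpha=\infty$.

**Corollary 1.** *If $g\equiv1$, then Assumption 3 holds with $H=L^2+1$. In particular, for these POMDPs with densities that are $\beta$-smooth in the reading, the minimax regret is $T^{\frac{\beta+d}{2\beta+d}+o(1)}$.*

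This is also the exponent of bandits with $d$-dimensional covariates of smoothness $\beta$ (cf. Rigollet and Zeevi, 2010). It holds for every hidden state space, with unknown dynamics and an unknown, possibly degenerate sensor.

## 5. Proofs

### 5.1. Proof of Theorem 1

For $j\ge0$, divide the cube of pairs $(x,x')$ into boxes with side $2^{-\lceil j/\alpha\rceil}$ in the coordinates of $x$ and side $2^{-\lceil j/\beta\rceil}$ in those of $x'$. Let $\mathcal P_j$ be the space of functions on $\mathcal E$ that are polynomial on each box, for each value of $(r,a,r')$. The degree is less than $\lceil\alpha\rceil$ in each coordinate of $x$ (zero if $\alpha=\infty$), and less than $\lceil\beta\rceil$ in each coordinate of $x'$. These spaces are nested, and $\dim\mathcal P_j\le C2^{jD}$.

**Lemma 1.** *There are interpolation operators $\mathcal I_jf=\sum_\nu f(\nu)P_{j,\nu}$, with at most $C2^{jD}$ nodes $\nu\in\mathcal E$ and $P_{j,\nu}\in\mathcal P_j$, such that $\sum_\nu|P_{j,\nu}|\le C$. For every $f$ that is smooth as in Assumption 2, they satisfy $|f-\mathcal I_jf|\le C2^{-j}$.*

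*Proof.* On an interval of length $s$, interpolation at $\lceil\gamma\rceil$ equispaced interior points has bounded Lebesgue constant and reproduces Taylor polynomials of degree $\lceil\gamma\rceil-1$. Its error on a $\gamma$-smooth function is therefore at most $Cs^\gamma$. On each box, take the tensor product of these operators and telescope over the $2d$ coordinates. Each coordinate contributes at most $C2^{-j}$. □

*Proof of Theorem 1.* We expand each factor of $K_w$ in two ways, discard the small terms, and count what is left.

**Expansion in the observations.** Let $\tau=\min\{\frac12,\frac{\sigma}{8D}\}$. For a constant $j_0$, interpolate in $e$ and put
$$K^{(0)}=\mathcal I_{j_0}K,\qquad K^{(j)}=\mathcal I_{j_0+j}K-\mathcal I_{j_0+j-1}K\quad(j\ge1).$$
Then $K=\sum_jK^{(j)}$. Moreover, $|K^{(0)}-K|\le C2^{-j_0}$, and $|K^{(j)}|\le C2^{-j_0-j}$ for $j\ge1$. Since $K\ge1/L$, we can fix $j_0$ so large that
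$$\sum_{j\ge0}2^{(1-\tau)j}\,|K^{(j)}_e(z',z)|\le e^{\tau}K_e(z',z)\qquad\text{for all }e,z,z'.$$
Multiplying $n$ such inequalities and integrating over the hidden variables gives
$$\sum_{j_1+\dots+j_n>J}\big|\langle1,K^{(j_n)}_{e_n}\cdots K^{(j_1)}_{e_1}1\rangle\big|\le2^{-(1-\tau)J}e^{\tau n}F_M(w). \tag{2}$$
Let $J$ be the least integer with $2^{-(1-\tau)J}e^{\tau n}\le\varepsilon/2$. Using $\frac1{1-\tau}\le1+2\tau$ and $\varepsilon\ge e^{-n}$, we get $2^J\le8e^{4\tau n}/\varepsilon$. Hence
$$2^{JD}\le Ce^{\sigma n/2}\varepsilon^{-D}. \tag{3}$$

**Expansion in the hidden variable.** Each $K_\nu$ has Hilbert–Schmidt norm at most $L$. So at most $L^24^i$ of its singular values exceed $2^{-i}$. Let $U_i\subset L^2(\mu)$ be spanned by the constant $1$ and the corresponding left and right singular vectors, for all nodes $\nu$ of $\mathcal I_{j_0},\dots,\mathcal I_{j_0+i}$.

The spaces $U_i$ are nested. They depend on $M$, but $\dim U_i\le N_i:=\lceil C2^{(D+2)i}\rceil$ for all $M$. Let $\Pi_i$ be the orthogonal projection onto $U_i$. By Lemma 1, $K_e^{(j)}$ is a combination of the $K_\nu$ whose coefficients have bounded absolute sum. Therefore
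$$\|K^{(j)}_e-\Pi_iK^{(j)}_e\Pi_i\|\le C2^{-i}\qquad(j\le i).$$
Define $K^{(j,j)}=\Pi_jK^{(j)}\Pi_j$ and, for $i>j$,
$$K^{(j,i)}=\Pi_iK^{(j)}\Pi_i-\Pi_{i-1}K^{(j)}\Pi_{i-1}.$$
Then
$$K^{(j)}=\sum_{i\ge j}K^{(j,i)},\qquad\|K^{(j,i)}_e\|\le C2^{-i},\qquad K^{(j,i)}=\Pi_iK^{(j,i)}\Pi_i .$$
As a function of $e$, the operator $K_e^{(j,i)}$ belongs to $\mathcal P_{j_0+j}$, with operator coefficients.

A *pattern* is a sequence $(j_t,i_t)_{t\le n}$ with $0\le j_t\le i_t$. Its *term* is
$$\langle1,K^{(j_n,i_n)}_{e_n}\cdots K^{(j_1,i_1)}_{e_1}1\rangle .$$
For a large integer constant $C_1$, the terms with $\sum_ti_t>C_1n$ have total absolute value at most
$$2^{-C_1n/2}\Big(C\sum_{i\ge0}(i+1)2^{-i/2}\Big)^n\le\tfrac12e^{-n}L^{-n}\le\tfrac\varepsilon2F_M(w). \tag{4}$$
Call a pattern *admissible* if $\sum_tj_t\le J$ and $\sum_ti_t\le C_1n$. Let $\varphi_M$ be the sum of the admissible terms. By (2) and (4), $|\varphi_M-F_M|\le\varepsilon F_M$. It remains to place all the $\varphi_M$ in one small linear space.

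**Selecting a scale.** Let $\eta\in(0,1)$ be a constant to be chosen at the end. Fix $\theta_1$ with $\sum_{\theta=1}^{\theta_1}1/\theta\ge C_1/\eta$. Every admissible pattern satisfies
$$\sum_{\theta\ge1}\big|\{t:i_t>\theta\}\big|\le\sum_ti_t\le C_1n .$$
Hence there is a smallest $\theta\in\{1,\dots,\theta_1\}$ for which the set $I=\{t:i_t>\theta\}$ satisfies
$$|I|\le\eta n/\theta . \tag{5}$$
The *type* of the pattern consists of $\theta$, $I$, and $(j_t,i_t)_{t\in I}$. It does not depend on $M$. The number of types is at most
$$\theta_1\sum_{q\le\eta n}\binom nq\binom{C_1n+q}{q}^2\le\theta_1(n+1)\Big(\frac{e(C_1+1)}\eta\Big)^{3\eta n}. \tag{6}$$

**The terms of one type.** Fix a type, and split $I$ into maximal runs $I_1,\dots,I_s$ of consecutive positions. A factor at a position outside $I$ is unchanged when multiplied by $\Pi_\theta$ on either side, and $\Pi_\theta1=1$. So the product over each run can be replaced by its compression to $U_\theta$.

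Choose an orthonormal basis of $U_\theta$ that starts with $1$, and pad matrices with zeros to size $N_\theta\times N_\theta$. Each term is then the $(1,1)$ entry of a product of matrices of two kinds.

- A position $t\notin I$ contributes $\sum_bP_b(e_t)X^{(j_t,i_t,b)}$, where $(P_b)$ is a fixed basis of $\mathcal P_{j_0+\theta}$. The matrices $X^{(j,i,b)}$ with $j\le i\le\theta$ depend on $M$, but not on $t$ or $w$. Together they have at most $C_\eta$ entries, where $C_\eta$ does not depend on $n$.
- A run $I_l$ contributes a matrix $Y_l$ whose entries lie in $\bigotimes_{t\in I_l}\mathcal P_{j_0+j_t}$, as functions of $(e_t)_{t\in I_l}$. This matrix is the same for all patterns of the type.

Multiplying out and summing over all admissible patterns of the type gives
$$\sum_{\mathfrak m}\ \sum_{u,v\in\{1,\dots,N_\theta\}^s}\Phi_{\mathfrak m,u,v}(w)\;\mathfrak m(X)\prod_{l=1}^sY_l[u_l,v_l](w).$$
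Here $\mathfrak m$ ranges over the monomials of degree at most $n$ in the entries of the matrices $X$. Each $\Phi_{\mathfrak m,u,v}$ is a sum of products of the $P_b(e_t)$ and **does not depend on $M$**. For every $M$, the sum therefore lies in
$$\sum_{\mathfrak m,u,v}\Phi_{\mathfrak m,u,v}\cdot\mathcal W,\qquad\text{where }\ \mathcal W=\bigotimes_{t\in I}\mathcal P_{j_0+j_t}.$$
Let $\mathcal L_n$ be the sum of these spaces over all types. Then (i) holds.

**Counting.** There is a constant $C_2$, independent of $\eta$, such that $N_\theta\le e^{C_2\theta}$ for $\theta\ge1$ and $\dim\mathcal P_{j_0+j}\le e^{C_2}2^{jD}$ for $j\ge0$. By (5), the number of functions $\Phi$ per type is at most
$$(n+1)^{C_\eta}N_\theta^{2|I|}\le(n+1)^{C_\eta}e^{2C_2\eta n}. \tag{7}$$
This is where the factor $1/\theta$ in (5) is needed.

Next, $\dim\mathcal W\le e^{C_2\eta n}2^{JD}$. Functions in $\mathcal W$ depend only on the letters at positions in $I$. So the restriction of $\mathcal W$ to $E_1\times\dots\times E_n$ has dimension at most $S^{\eta n}$.

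Choose $\eta$ so small that
$$3\eta\log\frac{e(C_1+1)}\eta+3C_2\eta+\eta\log S\le\frac\sigma4 .$$
The factors in (6) and (7) that are polynomial in $n$ multiply to at most $Ce^{\sigma n/4}$. This proves (iii) and, with (3), also (ii). □

### 5.2. Proof of Theorem 2

We return to the parameters (1) and fix $\sigma\in(0,1)$. We may assume that $T$ exceeds a suitable constant. Since $\varepsilon\ge T^{-1/2}$ and $e^{-(n-1)}\le1/T$, Theorem 1 then applies at lengths $n$ and $n-1$ with accuracy $c\varepsilon$, for any fixed $c\le1$.

Write $h_*=h_{M^*}$ and $\delta_M=h_M-h_*$. Let $\mathcal F_t$ be generated by $y_1,a_1,\dots,y_t,a_t$, and let $q_t$ be the true density of $y_{t+1}$ given $\mathcal F_t$.

#### 5.2.1. Three Lemmas

The first lemma is the classical forgetting property of filters (cf. Del Moral and Guionnet, 2001).

**Lemma 2.** *For every model $M$, every probability measure $b$ on $Z$, and every $w\in\mathcal E^l$,*
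$$\Big|\frac{\langle1,K_wb\rangle}{\langle1,K_{w^-}b\rangle}-G_M(w)\Big|\le L(1-L^{-2})^{l-1}.$$

*Proof.* Consider the law of $(z_0,\dots,z_{l-1})$ proportional to $b(dz_0)\prod_{t=1}^{l-1}K_{e_t}(z_t,z_{t-1})\mu(dz_t)$. It is a Markov chain. Its $t$-th transition density is proportional to $K_{e_t}(\cdot,z_{t-1})f_t(\cdot)$, for a positive function $f_t$ that does not depend on $b$. This density is at least $L^{-2}f_t/\int f_t\,d\mu$.

By coupling, replacing $b$ with $\mu$ changes the law of $z_{l-1}$ by at most $(1-L^{-2})^{l-1}$ in total variation. The ratio in the lemma is the expectation of a fixed function of $z_{l-1}$ with values in $[0,L]$. □

In particular, for $t>n$,
$$|q_t-h_{*,t}|\le L^2/T\le\varepsilon . \tag{8}$$

**Lemma 3.** *We have $\log|\mathcal N|\le Cne^{\sigma n}\varepsilon^{-D}$, and hence $B\le Cne^{\sigma n}T\varepsilon^2$.*

*Proof.* Approximate $g$ within $c\varepsilon$ by an element of $\mathcal P_j$ with $2^j\le C/\varepsilon$. Approximate $F_M$ at lengths $n$ and $n-1$ with relative error $c\varepsilon$ by Theorem 1. The three approximants are bounded by $2L^n$ and lie in fixed spaces of dimension at most $Ce^{\sigma n}\varepsilon^{-D}$.

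Cover the three balls of radius $2L^n$ in supremum norm by balls of radius $c\varepsilon L^{-n}$. By the volume bound, the logarithm of the number of balls is at most $Cn$ times the dimension. If two models fall into the same three balls, their functions $g$ differ by at most $4c\varepsilon$, and their functions $F$ agree up to a factor $1+O(c\varepsilon)$. For small $c$, their functions $h$ therefore differ by at most $\varepsilon$. □

The prediction error $\delta_M$ is a difference of ratios. The next lemma makes it linear, up to a moderate weight.

**Lemma 4.** *For each $S$ there are a number $R$ with $e^{\sigma n}\le R\le Ce^{\sigma n}$ and a measurable map $\Psi$ from $\mathcal E^n$ to a Euclidean space, with $\|\Psi\|\le T^C$, such that:*

*(a) on any product of $n$ sets of at most $S$ letters each, the values of $\Psi$ span a space of dimension at most $R$;*

*(b) for each $M\in\mathcal M$ there are a vector $v_M$ with $\|v_M\|\le1$ and a function $\omega_M:\mathcal E^n\to[1/R,R]$ satisfying*
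$$|\langle v_M,\Psi\rangle-\omega_M\delta_M|\le R\varepsilon .$$

*Proof.* Choose a constant $l$ with $L^2(1-L^{-2})^{l-1}\le\sigma/3$. By Lemma 2, shortening a word to its last $l$ letters changes $\log G_M$ by at most $\sigma/3$.

The functions $\log G_M$ on $\mathcal E^l$ are uniformly bounded and equicontinuous. By the Arzelà–Ascoli theorem, $\mathcal M$ splits into a constant number of groups within which they differ by at most $\sigma/3$. Now $F_M(w)$ is the product of $G_M$ over the nonempty prefixes of $w$. So two models $M,M_0$ of the same group satisfy
$$|\log F_M(w^-)-\log F_{M_0}(w^-)|\le2l\log L+\sigma n .$$

Fix a representative $M_0$ of each group, and put $\omega_M(w)=F_M(w^-)/F_{M_0}(w^-)$. Then
$$\omega_M(w)\,\delta_M(w)=\frac{g_M(e_n)F_M(w)-h_*(w)F_M(w^-)}{F_{M_0}(w^-)} .$$
In the numerator, replace $g_M$ by an $\varepsilon$-approximation from $\mathcal P_j$, where $2^j\le C/\varepsilon$. Replace both occurrences of $F_M$ by their approximations from Theorem 1. The resulting function $\psi_M$ differs from $\omega_M\delta_M$ by at most $C\varepsilon\omega_M$.

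All the $\psi_M$ lie in the linear span $\mathcal V$ of the sets
$$\frac{\mathcal P_j\cdot\mathcal L_n+h_*\mathcal L_{n-1}}{F_{M_0}(w^-)},$$
where $M_0$ ranges over the representatives, $\mathcal P_j$ is evaluated at $e_n$, and $\mathcal L_{n-1}$ at $w^-$. By Theorem 1, $\dim\mathcal V\le T^C$, and the restrictions of $\mathcal V$ in (a) have dimension at most $C(S+1)e^{\sigma n}$.

Take an Auerbach basis of $\mathcal V$ for the supremum norm. Its elements have norm $1$, and the coordinates of $\psi_M$ are at most $\|\psi_M\|_\infty\le T^C$ in absolute value. Multiplying the basis by a fixed power of $T$ gives $\Psi$. □

#### 5.2.2. Splitting into Episodes

In episode $k$, let $b_t$ be the hidden law computed by $M_k$ from $b_{t_k}=\mu$. Let $\tilde q_t$ be the resulting predictive density. Let $W_t$ be the optimal value in $M_k$ at $(y_t,b_t)$ for the remaining steps of the episode.

Regarding $r_t+W_{t+1}$ as a function of $y_{t+1}$, the dynamic programming equation reads
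$$W_t=\int(r_t+W_{t+1})\,\tilde q_t\,d\lambda .$$
By Assumption 3, the values of $r_t+W_{t+1}$ lie in an interval of length $2H+1\le3H$. Therefore
$$\mathbb E[r_t+W_{t+1}\mid\mathcal F_t]\ge W_t-3H\|\tilde q_t-q_t\|_1 . \tag{9}$$
Also $W_{t_k}\ge m_k\rho(M_k)-H$, and $W$ vanishes at the end of the episode.

For $t>n$, let $Q_t$ be the conditional law of $w_t[Y]$ given $\mathcal F_{t-n}$, where $Y\sim\lambda$ is independent of everything else. We write $Q_tf$ for $\int f\,dQ_t$. Let $Q^k$ be the sum of the $Q_t$ over the steps $t>n$ of episode $k$.

In the first $n$ steps of an episode we bound the norm in (9) by $2$. In later steps, Lemma 2 and (8) bound it by $\|h_{M_k,t}-h_{*,t}\|_1+2\varepsilon$. For these steps $M_k$ is $\mathcal F_{t-n}$-measurable, so
$$\mathbb E\big[\|h_{M_k,t}-h_{*,t}\|_1\bigm|\mathcal F_{t-n}\big]=Q_t|\delta_{M_k}| .$$
Summing (9) over all steps gives
$$\mathbb E[\Delta_T]\le\mathbb E\Big[\sum_km_k\big(\rho^*-\rho(M_k)\big)+3H\sum_kQ^k|\delta_{M_k}|\Big]+CH\big(n\sqrt T+T\varepsilon\big). \tag{10}$$

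#### 5.2.3. Failing Confidence Sets

We use the standard argument for least squares confidence sets (cf. Osband and Van Roy, 2014). Fix $M\in\mathcal N$, put $f_t=h_{M,t}-q_t$, and let $\ell_t^*$ be the loss of $q_t$. Then
$$\ell_t(M)-\ell^*_t=\|f_t\|_2^2-\xi_t,\qquad\xi_t=2\Big(f_t(y_{t+1})-\int f_tq_t\,d\lambda\Big).$$
Given $\mathcal F_t$, the variable $\xi_t$ is centered, is bounded by $4L^2$, and has variance at most $4L^2\|f_t\|_2^2$. Take $s=1/(8L^2)$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
$$\mathbb E[e^{\pm s\xi_t}\mid\mathcal F_t]\le e^{s\|f_t\|_2^2/2}.$$
Apply the maximal inequality for nonnegative supermartingales and a union bound. With probability at least $1-1/T$, for all $M\in\mathcal N$ and all $k$,
$$\tfrac12\sum\|f_t\|_2^2-8L^2\Lambda\le\sum\big(\ell_t(M)-\ell_t^*\big)\le\tfrac32\sum\|f_t\|_2^2+8L^2\Lambda . \tag{11}$$
Here and in the rest of this subsection, sums run over $n<t<t_k$.

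Let $M^\circ\in\mathcal N$ represent the part containing $M^*$. By (8), it has $|f_t|\le2\varepsilon$. So (11) and the definition of $B$ give $M^\circ\in\mathcal M_k$ for all $k$, whence
$$\rho(M_k)\ge\rho(M^\circ)\ge\rho^*-\varepsilon . \tag{12}$$
Comparing any $M\in\mathcal M_k$ with $M^\circ$ in (11) gives $\sum\|f_t\|_2^2\le4B$. By (8), the variables $X_t=\|h_{M,t}-h_{*,t}\|_2^2$ then satisfy $\sum X_t\le9B$.

For fixed $M$, the variable $X_t\in[0,L^4]$ is $\mathcal F_t$-measurable, and $\mathbb E[X_t\mid\mathcal F_{t-n}]=Q_t\delta_M^2$. Since $e^{-x}\le1-x/2$ on $[0,1]$,
$$\mathbb E\Big[\exp\Big(\frac{Q_t\delta_M^2-2X_t}{2L^4}\Big)\Bigm|\mathcal F_{t-n}\Big]\le1 .$$
Apply the maximal inequality to each residue class of $t$ modulo $n$ and each $M\in\mathcal N$. Outside a further event of probability $1/T$, we obtain for all $k$
$$\sum_{k'<k}Q^{k'}\delta_{M_k}^2\le18B+2L^4n\Lambda\le CnB . \tag{13}$$
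The expression inside the expectation in (10) never exceeds $7HT$. So the two exceptional events contribute at most $14H$.

#### 5.2.4. Regret when the Confidence Sets Hold

We now bound $\sum_kQ^k|\delta_{M_k}|$ on the event (13). A policy can change the law of a window by a factor that is polynomial in $T$. However, it has almost no influence on the position of an observation *inside* a small grid cell. We condition on these positions, which leaves only boundedly many possible letters per step.

**Offsets.** For an integer $N$, the *offset* of $y=(x,r)$ is the fractional part of $Nx$, an element of $[0,1)^d$. Apart from a null set, each offset belongs to $2N^d$ observations, one in each grid cell for each value of $r$.

Given $\mathcal F_t$, the density of the offset of $y_{t+1}$ is the average of $q_t$ over these $2N^d$ points. By Assumption 2, $q_t$ is Hölder with exponent $\min\{\beta,1\}$ and a uniform constant. So this average is at most $1+CN^{-\min\{\beta,1\}}$. Fix a constant $N$ that makes it at most $e^\sigma$.

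Let $u\in[0,1)^{d(n+1)}$ list the offsets of the observations $y_{t-n+1},\dots,y_t,Y$ in $w_t[Y]$. Under $Q_t$, the density of $u$ is at most $e^{\sigma n}$. Given $u$, each letter has at most $S=4AN^{2d}$ possible values.

Apply Lemma 4 with this $S$. We can write $Q^k=\int Q^k_u\,du$, where $Q_u^k$ is a measure of mass at most $mR$ on the finitely many windows with offsets $u$.

**A potential for each $u$.** We use the elliptical potential (Abbasi-Yadkori et al., 2011) separately for each $u$. Related arguments appear in Xu and Zeevi (2020) and Xie et al. (2023). Put
$$\Sigma_k(u)=Q^k_u(\Psi\Psi^\top),\qquad\Gamma_k(u)=\mathrm{Id}+\sum_{k'<k}\Sigma_{k'}(u),\qquad\gamma_k(u)=\operatorname{tr}\big(\Gamma_k(u)^{-1}\Sigma_k(u)\big).$$
Then $\det\Gamma_{k+1}\ge(1+\gamma_k)\det\Gamma_k$. By Lemma 4, the matrix $\sum_k\Sigma_k(u)$ has rank at most $R$ and norm at most $T^C$. Consequently,
$$\sum_k\min\{1,\gamma_k(u)\}\le2\sum_k\log(1+\gamma_k(u))\le CR\log T\le CRn . \tag{14}$$

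Write $v_k=v_{M_k}$. Lemma 4(b) gives $\langle v_k,\Psi\rangle^2\le2R^2(\delta_{M_k}^2+\varepsilon^2)$. With (13), this yields
$$\int v_k^\top\Gamma_k(u)v_k\,du\le1+2R^2(CnB+T\varepsilon^2)\le CR^2nB . \tag{15}$$

For pairs $(k,u)$ with $\gamma_k(u)>1$ we use $Q_u^k|\delta_{M_k}|\le L^2mR$. By (14), these pairs contribute at most $CR^2nm$ in total.

For the other pairs we use $|\delta_{M_k}|\le R|\langle v_k,\Psi\rangle|+R^2\varepsilon$, which also follows from Lemma 4(b), together with
$$Q^k_u|\langle v_k,\Psi\rangle|\le\sqrt{mR\;v_k^\top\Sigma_k(u)v_k}\le\sqrt{mR\;\gamma_k(u)\;v_k^\top\Gamma_k(u)v_k}.$$
Sum over $k$, integrate over $u$, and apply the Cauchy–Schwarz inequality with (14) and (15). Since there are at most $2T/m$ episodes,
$$\begin{aligned}\sum_kQ^k|\delta_{M_k}|&\le CR^2nm+R^2T\varepsilon+CR\sqrt{mR}\cdot\sqrt{Rn}\cdot\sqrt{(T/m)R^2nB}\\&\le CR^3n\big(m+T\varepsilon+\sqrt{TB}\big).\end{aligned} \tag{16}$$

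#### 5.2.5. Total Regret

By Lemma 3, $\sqrt{TB}\le C\sqrt n\,e^{\sigma n/2}\,T\varepsilon$. Moreover, $m\le2\sqrt T\le2T\varepsilon$. Inserting (12) and (16) into (10), and adding the contribution of the exceptional events, gives
$$\mathbb E[\Delta_T]\le CHn^2e^{4\sigma n}\,T\varepsilon\le CH(\log T)^2\,T^{\frac{1+D}{2+D}+4L^2\sigma}.$$
Since $\sigma$ was arbitrary, the theorem follows. □

### 5.3. Proof of Theorem 3

We construct models in which the best action depends on a hidden variable that can be inferred only from the last *two* observations. We then apply Assouad's method (Tsybakov, 2009).

**The models.** Let $Z=[0,1]$ with Lebesgue measure, and let $\chi(z)=\cos2\pi z$. Give each action a sign $s(a)\in\{-1,1\}$, using both signs. For a function $f$ with $|f|\le1/4$, put $g\equiv1$ and
$$K_e(z',z)=\big(1+f(x,x')\chi(z')\big)\Big(1+\tfrac14s(a)(2r'-1)\chi(z)\Big).$$
This is a transition density with values in $[1/2,2]$. We use the same initial state in all models.

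Let $\varepsilon$ be as in (1). Divide each coordinate of $x$ into $\lceil\varepsilon^{-1/\alpha}\rceil$ equal intervals, and each coordinate of $x'$ into $\lceil\varepsilon^{-1/\beta}\rceil$. This gives $N\ge\varepsilon^{-D}$ boxes.

Fix a nonzero infinitely differentiable bump with values in $[0,1]$, supported in the interior of the unit cube. If $\alpha=\infty$, take a bump in $x'$ only. Let $f_j$ be $c_0\varepsilon$ times this bump rescaled to box $j$. For $v\in\{-1,1\}^N$, set $f=\sum_jv_jf_j$. For a small constant $c_0\le1/4$, all these models satisfy Assumption 2, and $\sum_j\int f_j\ge c\varepsilon$.

**Their optimal reward.** The variables $x_2,x_3,\dots$ are independent and uniform, whatever the actions. For $t\ge2$, the density of $z_t$ given the observed history is $1+f(x_{t-1},x_t)\chi$. Hence the conditional mean of $r_t$ is
$$\tfrac12+\tfrac1{16}\,s(a_t)f(x_{t-1},x_t).$$
The greedy policy is therefore optimal. From the third step on, its expected reward is $\rho^*=\frac12+\frac1{16}\int|f|$. All mean rewards lie in $[\frac38,\frac58]$, so Assumption 3 holds with $H=1$.

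The expected regret of any learner at step $t\ge3$ is
$$\frac18\sum_j\mathbb E\big[f_j(x_{t-1},x_t)\,\mathbb I\{s(a_t)\ne v_j\}\big]. \tag{17}$$

**Testing one sign.** Fix $t\ge3$, an index $j$, the signs other than $v_j$, and the value of $(x_{t-1},x_t)$. Compare the conditional laws of the history before $a_t$ under $v_j=1$ and $v_j=-1$.

The $x$-coordinates and $r_1$ have the same law in both cases. For $2\le i<t$, the two conditional means of $r_i$ differ by $f_j(x_{i-1},x_i)/8$. So step $i$ contributes at most the expectation of $f_j(x_{i-1},x_i)^2$ to the Kullback–Leibler divergence. The pair $(x_{i-1},x_i)$ is uniform unless $i\in\{2,t-1\}$. The divergence is therefore at most
$$c_0^2\varepsilon^2(T/N+2)\le3c_0^2\le\tfrac12 .$$
By Pinsker's inequality, the total variation distance is at most $1/2$. The conditional probability that $s(a_t)\ne v_j$, averaged over $v_j$, is thus at least $1/4$.

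Averaged over $v$, the quantity (17) is at least $\frac1{32}\sum_j\int f_j\ge c\varepsilon$. Summing over $t$, some $v$ has expected regret at least $c(T-2)\varepsilon-2$. This proves the theorem. □

### 5.4. Proof of Corollary 1

Let $g\equiv1$ and $\bar V_m=\sup_{y,b}V_m(y,b)$. Write $V^\pi_m(y,z)$ for the $m$-step value of a policy $\pi$ from state $(y,z)$. For a finite measure $\nu$ on $Z$, define
$$U_m(y,\nu)=\inf_\pi\int\big(\bar V_m-V_m^\pi(y,z)\big)\,\nu(dz).$$
The integrand is nonnegative, so $U_m$ is monotone and positively homogeneous in $\nu$. Dynamic programming gives
$$V_{m+1}(y,b)=\max_a\Big\{\bar r(y,b,a)+\bar V_m-\int U_m\big(y',K_{(y,a,y')}b\big)\,\lambda(dy')\Big\},$$
where $\bar r\in[0,1]$ is the mean immediate reward.

Put $u_m=\int U_m(y',\mu)\,\lambda(dy')$. Since $K_eb$ has density in $[1/L,L]$, the integral above lies between $u_m/L$ and $Lu_m$. From $\bar V_m\le\bar V_{m+1}\le1+\bar V_m-u_m/L$ we get $u_m\le L$. Hence
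$$\bar V_m-L^2\le V_{m+1}(y,b)\le\bar V_m+1 .$$

The sequence $\sup V_m$ is subadditive, the sequence $\inf V_m$ is superadditive, and they differ by at most $L^2+1$. By Fekete's lemma there is $\rho$ with $\inf V_m\le m\rho\le\sup V_m$ for all $m$. This is Assumption 3 with $H=L^2+1$. The rate follows from Theorems 2 and 3 with $\alpha=\infty$. □

## 6. Open Questions

Algorithm 1 searches a very large set of models and plans exactly in each episode. It settles the statistical question only, and we do not know whether the same exponent can be attained in polynomial time. The spaces of Theorem 1 have dimension polynomial in $T$, which may be a place to start.

Our bounds leave a factor $T^{o(1)}$, and the constant in Theorem 2 grows very quickly as $\sigma\to0$. It is open whether a power of $\log T$ suffices, and how the regret depends on $A$, $L$ and $H$ at best. The algorithm also needs the smoothness parameters and the span bound as input.

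Finally, the lower bound on $K$ excludes hidden variables that persist for a long time. We used it for forgetting and for the relative error in Theorem 1. We do not know the minimax exponent when it is dropped and only Assumption 3 limits long-term effects.

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. In *NIPS*, 2011.

K. Azizzadenesheli, A. Lazaric, and A. Anandkumar. Reinforcement learning of POMDPs using spectral methods. In *COLT*, 2016.

Q. Cai, Z. Yang, and Z. Wang. Reinforcement learning from partial observation: Linear function approximation with provable sample efficiency. In *ICML*, 2022.

P. Del Moral and A. Guionnet. On the stability of interacting processes with applications to filtering and genetic algorithms. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 37, 2001.

H. Hu and D. Simchi-Levi. Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045, 2026.

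T. Jaksch, R. Ortner, and P. Auer. Near-optimal regret bounds for reinforcement learning. *Journal of Machine Learning Research*, 11:1563–1600, 2010.

P. Jordan and M. Kamgarpour. Model-based learning of near-optimal finite-window policies in POMDPs. arXiv:2604.01024, 2026.

A. Kar and R. Singh. Provably adaptive average reward reinforcement learning for metric spaces. arXiv:2410.19919, 2024.

K. Lakshmanan, R. Ortner, and D. Ryabko. Improved regret bounds for undiscounted continuous reinforcement learning. In *ICML*, 2015.

Q. Liu, A. Chung, C. Szepesvári, and C. Jin. When is partially observable reinforcement learning not scary? In *COLT*, 2022.

D. Maran, A. M. Metelli, M. Papini, and M. Restelli. Local linearity: the key for no-regret reinforcement learning in continuous MDPs. In *NeurIPS*, 2024.

M. Navascués and T. Vértesi. Bond dimension witnesses and the structure of homogeneous matrix product states. *Quantum*, 2:50, 2018.

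R. Ortner and D. Ryabko. Online regret bounds for undiscounted continuous reinforcement learning. In *NIPS*, 2012.

I. Osband and B. Van Roy. Model-based reinforcement learning and the eluder dimension. In *NIPS*, 2014.

J. Qian, R. Fruit, M. Pirotta, and A. Lazaric. Exploration bonus for regret minimization in undiscounted discrete and continuous Markov decision processes. arXiv:1812.04363, 2018.

P. Rigollet and A. Zeevi. Nonparametric bandits with covariates. In *COLT*, 2010.

A. Russo, A. M. Metelli, and M. Restelli. Achieving $\tilde O(\sqrt T)$ regret in average-reward POMDPs with known observation models. In *AISTATS*, 2025.

S. A. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Mathematics Doklady*, 4, 1963.

A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

S. Vakili and J. Olkhovskaya. Kernel-based function approximation for average reward reinforcement learning: An optimist no-regret algorithm. In *NeurIPS*, 2024.

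T. Xie, D. J. Foster, Y. Bai, N. Jiang, and S. M. Kakade. The role of coverage in online reinforcement learning. In *ICLR*, 2023.

Y. Xiong, N. Chen, X. Gao, and X. Zhou. Sublinear regret for learning POMDPs. *Production and Operations Management*, 31(9), 2022.

Y. Xu and A. Zeevi. Upper counterfactual confidence bounds: a new optimism principle for contextual bandits. arXiv:2007.07876, 2020.
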